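# Folded Multiscale Projection for Saturation-Free Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with hard output constraints usually end in a layer that maps a latent vector into the feasible set. The standard layers saturate: the backpropagated gradient can be arbitrarily small while the decision is far from optimal. We show that saturation can be avoided on every convex body. *Folded Multiscale Projection* (FMP) is strictly feasible and covers the body up to relative accuracy $\varepsilon$. On the entire latent space, it preserves the slope of every loss up to a factor $O(\log Q)$. Here $Q$ is the aspect ratio of the body divided by $\varepsilon$, and the implied constant is independent of dimension and shape. In contrast, every injective layer and every layer onto the interior loses a factor of at least $Q/4$, already on a bounded latent ball. Strongly convex losses composed with FMP satisfy a global Polyak–Łojasiewicz inequality, even when constraints are active at the optimum. Under a standard tangent-kernel assumption, end-to-end training by implicit gradient steps converges linearly. The underlying geometric theorem is that the $\delta$-neighborhood of any compact convex set $K$ is a Lipschitz quotient of a Euclidean space with distortion $O(\log(2+\operatorname{diam}K/\delta))$.

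## 1 Introduction

Learned policies for allocation, dispatch and control must respect constraints on every input. A final layer that enforces the constraints gives this guarantee, but every training gradient then passes through that layer. We ask how much of the gradient it must lose.

**Setup.** Let $\mathcal C\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. Lower-dimensional sets are treated in their affine hull. A policy has the form $p\circ g_\theta$, where $g_\theta:\mathcal Z\to\mathbb R^m$ is a network and $p:\mathbb R^m\to\mathcal C$ is a fixed layer. Place the origin in $\operatorname{Int}(\mathcal C)$. For an accuracy $\varepsilon\in(0,\frac12]$, we require the image of $p$ to contain $(1-\varepsilon)\mathcal C$, and we set

$$
r=\operatorname{dist}(0,\partial\mathcal C),\qquad Q=\frac{\operatorname{diam}\mathcal C}{\varepsilon r}. \tag{1}
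$$

**Gradient saturation.** Orthogonal and hard radial projections are constant along exterior rays, so they erase components of the gradient. Schneider and Kuhn [1] address this with Soft-Radial Projection (SRP), a homeomorphism onto $\operatorname{Int}(\mathcal C)$ whose Jacobian is invertible almost everywhere. Its smallest singular value nevertheless tends to zero toward the boundary. They show that a global Polyak–Łojasiewicz (PL) inequality fails even for $\|x\|^2$ on a ball, and they leave the trade-off between accuracy and conditioning as a direction for further work.

**Folding in place of injectivity.** We show that this trade-off depends on the class of layers. Injective layers must lose a factor of order $Q$. A many-to-one layer, which turns back into the set whenever it reaches the boundary, can lose only $O(\log Q)$. For a box, the triangle wave does this without any loss. A general body has no reflection symmetry, and transporting the triangle wave by a gauge map costs a power of the aspect ratio. We instead build the decision from logarithmically many corrections of decreasing size, arranged so that their losses do not multiply.

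**Related work.** Feasibility layers are based on optimization [2, 3], affine corrections [4], or rays and gauges [1, 5, 6, 7]. The closest quantitative work maps the feasible set to a ball by a homeomorphism of small distortion [8, 9]. Levin, Kileel and Boumal [10] show that a parametrization preserves local minima exactly when it is open. We use the quantitative form of openness known as a Lipschitz quotient [11]. To our knowledge, no earlier layer for general convex bodies has a condition number logarithmic in $Q$ on the whole latent space. Appendix A gives further comparisons and credits the tools we use.

**Contributions.**

- We construct, for every convex body, a layer with global condition number $O(\log Q)$ and latent dimension $O(n\log Q)$ (Theorem 2.4 and Corollary 2.5).
- We prove that this condition number exactly governs the transfer of PL inequalities (Theorem 3.2). For injective layers and layers onto the interior, the corresponding constant is at least $Q/4$ (Theorem 3.3).
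- We derive linear convergence of end-to-end training with active constraints (Theorem 3.5), and show that universal approximation is retained (Theorem 4.1).

**Notation.** Norms are Euclidean, $B$ is the closed unit ball, and $B(y,\rho)=y+\rho B$. For a nonempty compact convex set $K$, let $P_K$ be the orthogonal projection, and put

$$\nu_K=\mathrm{id}-P_K,\qquad d_K=\|\nu_K\|,\qquad n_K=\nu_K/d_K\ \text{ outside }K,\qquad K_t=K+tB.$$

The *slope* of a function $f$ on a set $X$ is

$$|\partial f|(u)=\limsup_{v\to u,\ v\in X}\frac{(f(u)-f(v))_+}{\|u-v\|}.$$

It equals $\|\nabla f(u)\|$ at interior points of differentiability. For a smooth loss on a convex set, it is the norm of the projected gradient. The letter $c$ denotes universal constants.

## 2 Folded Multiscale Projection Layer

A condition on the Jacobian almost everywhere says nothing about kinks, where a nonsmooth layer can create local minima. We therefore impose a condition at every point.

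**Definition 2.1 (Conditioned layer).** Let $D$ be a convex body. A map $p:\mathbb R^m\to D$ is *$A$-open* if, for all $u\in\mathbb R^m$ and $x\in D$, there is $u'$ with

$$p(u')=x,\qquad \|u'-u\|\le A\,\|x-p(u)\|.$$

It is a *$\kappa$-conditioned layer onto $D$* if it is $1$-Lipschitz and $\kappa$-open.

If $p$ is $L$-Lipschitz and $A$-open, then $u\mapsto p(u/L)$ is $LA$-conditioned. We call this step *rescaling*.

**The closing map.** For compact convex $K\subset\mathbb R^d$ and $\delta>0$, define $H_{K,\delta}:\mathbb R^d\times\mathbb R\to K_\delta$ by

$$
H_{K,\delta}(y,\tau)=P_K(y)+\frac{\delta\,\nu_K(y)}{\max\{\delta,\ d_K(y)+|\tau|\}}. \tag{2}
$$

For $\tau=0$ this is the orthogonal projection onto $K_\delta$. The extra coordinate restores the normal direction that the projection erases.

**A layer for the ball.** Kashin's theorem [12] (see also [13, Section II]) provides a universal constant $k_0\ge1$ and, for every $j$, a matrix $U\in\mathbb R^{j\times 2j}$ with orthonormal rows such that

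$$B\subset \frac{k_0}{\sqrt{2j}}\,U[-1,1]^{2j}.$$

Take $j=d+1$ and $a_0=2k_0/\sqrt{2j}$. Let $\varphi$ apply to each coordinate the triangle wave of period $4a_0$ that equals the identity on $[-a_0,a_0]$. Define

$$\beta_d=H_{\{0\},1}\circ U\circ\varphi:\ \mathbb R^{2d+2}\to B\subset\mathbb R^d.$$

**Lemma 2.2 (Ball layer).** In every dimension, $\beta_d$ is $3$-Lipschitz and $16k_0^2$-open.

For a general set we use one copy of this map at each scale.

**Definition 2.3 (Folded Multiscale Projection).** Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $\delta>0$. Put $\hat K=K\times\{0\}\subset\mathbb R^{n+1}$ and

$$
N=\Big\lceil\log_2\Big(2+\frac{\operatorname{diam}K}{\delta}\Big)\Big\rceil,\quad
\alpha=\frac1{4\sqrt N},\quad \eta=\frac{\alpha}{80},\quad t_k=2^{N-k+2}\delta,\quad s_k=\frac{8t_k}{\alpha}.
$$

Let $P_k$ be the projection onto $\hat K_{t_k}$, and let $e_k$ be the distance to this set. Fix $y_0\in\hat K$. Given $u=(u_1,\dots,u_N)$ with $u_k\in\mathbb R^{2n+4}$, define for $k=1,\dots,N$

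$$
\begin{aligned}
b_k&=\beta_{n+1}(u_k/s_k),\\
\zeta_k&=y_{k-1}+\big(s_k-\alpha\,e_k(\zeta_k)\big)\,b_k,\\
y_k&=(1-\eta)P_k(\zeta_k)+\eta\,\zeta_k .
\end{aligned}\tag{3}
$$

The output is $p(u)=H_{K,\delta}(y_N)$.

*Remark.* The right-hand side of the equation for $\zeta_k$ is a contraction with factor $\alpha\le\frac14$, so the equation has a unique solution.

**Global conditioning.** Our main result bounds the condition number by the number of scales.

**Theorem 2.4 (Logarithmic conditioning).** After rescaling, FMP is a $cN$-conditioned layer from $\mathbb R^{2(n+2)N}$ onto $K_\delta$. The constant $c$ does not depend on $n$, $K$ or $\delta$.

*Proof intuition.* View $y_0,\dots,y_N$ as a chain whose $k$-th link has length at most about $s_k$. To move the endpoint, drag the preceding points behind it until a link is slack or a point $y_j$ lies outside $\hat K_{t_j}$. In the second case, the term $\alpha e_j$ in (3) ensures that changing $b_j$ alone can move $y_j$ inward. Thus at most one compression by $\eta$ ever has to be undone, and the total cost is $O(\sqrt N)$. In the forward direction, the same term expands distances by only $1+O(\alpha^2)$ per scale, so the Lipschitz constant is also $O(\sqrt N)$.

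Taking $K=(1-\varepsilon)\mathcal C$ and $\delta=\varepsilon r/2$ gives the form announced in the introduction.

**Corollary 2.5 (Strict feasibility).** For every convex body $\mathcal C$ and every $\varepsilon\in(0,\frac12]$, there is a $(c\log Q)$-conditioned layer onto a convex body $D$ with $(1-\varepsilon)\mathcal C\subset D\subset\operatorname{Int}(\mathcal C)$. Its latent dimension is $O(n\log Q)$.

**A single-ray variant.** For well-rounded bodies, one ray–boundary intersection suffices, and the whole body is covered.

**Proposition 2.6.** Suppose $rB\subset\mathcal C\subset RB$, and let $\gamma$ be the gauge of $\mathcal C$. Put $\psi(b)=\|b\|\,b/\gamma(b)$ and $\psi(0)=0$. After rescaling, $\psi\circ\beta_n$ is a $c(R/r)^2$-conditioned layer onto $\mathcal C$.

**Differential regularity.** Conditioning implies a uniform version of the full-rank property of SRP.

**Proposition 2.7.** A $\kappa$-conditioned layer $p$ onto $D\subset\mathbb R^n$ is differentiable almost everywhere. Wherever it is differentiable, $p(u)\in\operatorname{Int}(D)$ and all $n$ singular values of $J_p(u)$ lie in $[1/\kappa,1]$.

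In particular, every conditioned layer has kinks over the boundary of its image.

## 3 Optimization Guarantees

We now compare a loss $\ell$ on $D$ with the unconstrained objective $f=\ell\circ p$.

**First-order correspondence.** The first result needs no convexity, and it holds at kinks and at boundary points.

**Theorem 3.1 (Preservation of slopes).** If $p$ is a $\kappa$-conditioned layer onto $D$ and $\ell:D\to\mathbb R$ is continuous, then for every $u$

$$\kappa^{-1}|\partial\ell|(p(u))\ \le\ |\partial f|(u)\ \le\ |\partial\ell|(p(u)).$$

Moreover, $u$ is a local minimizer of $f$ if and only if $p(u)$ is a local minimizer of $\ell$ on $D$.

**A global PL inequality.** Definition 2.1 is both necessary and sufficient for the inequality that fails for SRP.

**Theorem 3.2 (Characterization).** A $1$-Lipschitz map $p:\mathbb R^m\to D$ is $\kappa$-conditioned if and only if, for every $\mu>0$ and every continuous $\mu$-strongly convex $\ell:D\to\mathbb R$,

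$$|\partial f|(u)^2\ \ge\ \frac{2\mu}{\kappa^2}\Big(f(u)-\min_D\ell\Big)\qquad\text{for all }u\in\mathbb R^m. \tag{4}$$

**The price of injectivity.** One might tune an injective layer to the accuracy $\varepsilon$ and restrict the latent norm. The next result shows that the loss is still linear in $Q$, even if the allowed norm is only twice what that accuracy requires.

**Theorem 3.3 (Lower bound).** Let $p:\mathbb R^m\to\mathcal C$ be continuous and $1$-Lipschitz on $B(0,M)$, with $(1-\varepsilon)\mathcal C\subset p(B(0,M))$. Assume that $p$ is injective or that its image is open. If (4) holds on $B(0,2M)$, with $\mu=1$, for all losses $\frac12\|\cdot-x\|^2$ with $x$ in the image of $p$, then $\kappa\ge Q/4$.

This covers softmax and SRP with any radial profile. Together with Corollary 2.5, it gives an exponential separation on every convex body. On the $n$-dimensional simplex, centered at its barycenter, the two bounds are $\Omega(n/\varepsilon)$ and $O(\log(n/\varepsilon))$.

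**End-to-end training.** Shared parameters can move the latent vector of one sample while fitting another, which is why conditioning is needed away from the initial latent vectors. Consider inputs $z_1,\dots,z_S$. For each $i$, let $p_i$ be a $\kappa$-conditioned layer onto a body $D_i$, and let $\ell_i$ be continuous and $\mu$-strongly convex on $D_i$. Put

$$F(\theta)=\sum_{i=1}^S\ell_i\big(p_i(g_\theta(z_i))\big),\qquad F^\star=\sum_{i=1}^S\min_{D_i}\ell_i .$$

**Assumption 3.4 (Tangent kernel).** The map $G(\theta)=(g_\theta(z_i))_{i\le S}$ is $C^1$, and $J_GJ_G^\top\succeq\sigma^2I$ on $B(\theta_0,\varrho)$ for some $\sigma>0$.

This is the usual assumption for overparameterized networks [14, 15], and it does not involve the layer. If the network ends in a trainable linear map, it suffices that the $S\times S$ Gram matrix of the last hidden features be at least $\sigma^2I$. That condition does not depend on the latent dimension.

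An *implicit gradient step* of size $h$ from $\theta_j$ is any local minimizer $\theta_{j+1}$ of $F+\|\cdot-\theta_j\|^2/(2h)$ at which this function is at most $F(\theta_j)$. A global minimizer exists and qualifies.

**Theorem 3.5 (Linear convergence).** Under Assumption 3.4, put $\lambda=\mu\sigma^2/\kappa^2$. Then $|\partial F|^2\ge2\lambda(F-F^\star)$ on $B(\theta_0,\varrho)$. If

$$\varrho\ge4\sqrt{(F(\theta_0)-F^\star)/\lambda}\qquad\text{and}\qquad 0<h\le1/\lambda,$$

then every sequence of implicit gradient steps from $\theta_0$ stays in this ball and satisfies

$$F(\theta_j)-F^\star\le(1+\lambda h)^{-j}\,\big(F(\theta_0)-F^\star\big).$$

The minimizers of the $\ell_i$ may lie on the boundary. Letting $h\to0$, every limiting trajectory (a gradient flow in the minimizing-movement sense [16]) reduces the gap by a factor $e^{-\lambda T}$ in time $T$.

For $L$-Lipschitz losses on $\mathcal C$, the body $D$ of Corollary 2.5 raises each optimal value by at most $\varepsilon L\operatorname{diam}\mathcal C$. Under the hypotheses of the theorem, and with the other parameters fixed, the flow therefore reaches error $O(\varepsilon)$ in time $O(\log^3(1/\varepsilon))$.

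## 4 Constrained Universal Approximation

Although FMP is many-to-one, it has a continuous right inverse over $K$. The argument of [1] then applies with this right inverse in place of the inverse.

**Theorem 4.1.** Let $\mathcal Z$ be compact, let $\mathcal G$ be dense in $C(\mathcal Z,\mathbb R^m)$, and let $p$ be the layer of Theorem 2.4. Every continuous policy $\pi:\mathcal Z\to K$ is a uniform limit of policies $p\circ g$ with $g\in\mathcal G$.

## 5 Implementation Details

**Forward pass.** Each scale needs one matrix–vector product and one scalar equation, since $\zeta_k$ lies on a known ray. Fixed-point iteration reduces the error in this equation by a factor of at least four per call to $P_K$. Both $P_k$ and $e_k$ follow from $P_K$ in closed form. The matrix $U$ depends only on the dimension, and a random matrix with orthonormal rows works with high probability [12, 13].

**Input-dependent constraints.** Definition 2.3 needs no interior anchor. It uses only $P_K$ and an upper bound on the diameter, and one may take $y_0=(P_K(0),0)$. For a polytope $\{x:a_i(z)^\top x\le b_i(z)\}$ with unit normals, let $K$ be the polytope with right-hand sides $b_i(z)-\delta$. Whenever $K$ is nonempty, every output is feasible.

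## 6 Conclusion

Every convex body admits a strictly feasible layer that preserves first-order information up to a factor logarithmic in accuracy and aspect ratio, in any dimension and at every latent point. Injective layers cannot do this. The failure of the global PL inequality for SRP is therefore a property of that class of layers, and hard convex constraints do not force it.

**Limitations.** The results are theoretical, and we report no experiments. The constant in Theorem 2.4 is not optimized: the proof gives $c\le2\cdot10^8k_0^2$. A forward pass needs several projections per scale, and only the variant of Proposition 2.6 has a cost comparable to SRP. Theorem 3.5 concerns implicit steps and their limiting flow. We prove no rate for explicit steps, which can oscillate across kinks. We do not know whether the logarithm in Theorem 2.4 can be replaced by a constant.

## References

[1] P. J. Schneider and D. Kuhn. Soft-radial projection for constrained end-to-end learning. arXiv:2602.03461, 2026.

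[2] B. Amos and J. Z. Kolter. OptNet: Differentiable optimization as a layer in neural networks. *ICML*, 2017.

[3] Z. Yang, Z. Gu and Y. Yuan. Efficient and provably convergent end-to-end training of deep neural networks with linear constraints. arXiv:2605.11526, 2026.

[4] Y. Min and N. Azizan. HardNet: Hard-constrained neural networks with universal approximation guarantees. Preprint, 2024.

[5] D. Tabas and B. Zhang. Computationally efficient safe reinforcement learning for power systems. *American Control Conference*, 2022.

[6] J. Tordesillas, J. P. How and M. Hutter. RAYEN: Imposition of hard convex constraints on neural networks. arXiv:2307.08336, 2023.

[7] A. V. Konstantinov and L. V. Utkin. A new computationally simple approach for implementing neural networks with output hard constraints. arXiv:2307.10459, 2023.

[8] E. Liang, M. Chen and S. H. Low. Homeomorphic projection to ensure neural-network solution feasibility for constrained optimization. *JMLR* 25, 2024.

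[9] C. Liu, E. Liang and M. Chen. Fast projection-free approach (without optimization oracle) for optimization over compact convex set. *NeurIPS*, 2025.

[10] E. Levin, J. Kileel and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

[11] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.* 9, 1999.

[12] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.

[13] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56, 2010.

[14] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

[15] C. Liu, L. Zhu and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.* 59, 2022.

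[16] L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[17] Q. Li, D. McKenzie and W. Yin. From the simplex to the sphere: Faster constrained optimization using the Hadamard parametrization. arXiv:2112.05273.

[18] V. Kapovitch and A. Lytchak. Structure of submetries. *Geom. Topol.* 26, 2022.

[19] A. D. Ioffe. Metric regularity and subdifferential calculus. *Russian Math. Surveys* 55, 2000.

[20] J.-J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26, 1977.

## Appendix A. Related Work

**Projection and ray layers.** Orthogonal projection and hard radial clipping [2, 6] have singular Jacobians at exterior points, so they have no finite condition number. Yang, Gu and Yuan [3] prove convergence of Adam through polyhedral projections by using a generalized Jacobian. The layer itself is unchanged, so it still saturates. Layers onto the interior [1, 7] fall under Theorem 3.3.

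**Homeomorphisms and smooth lifts.** Gauge maps and learned homeomorphisms [5, 8, 9] replace the feasible set by a box or a ball, in which the latent variable must still be kept. Proposition 2.6 combines the gauge map with Lemma 2.2 to remove this remaining constraint. Smooth lifts such as the Hadamard parametrization [10, 17] can avoid spurious local minima, but their normal derivative vanishes at the boundary.

**Tools.** Conditioned layers are Lipschitz quotient maps [11], and the case $\kappa=1$ is that of submetries [18]. The equivalence between openness and slope bounds, which underlies Lemma B.1 and Theorems 3.1 and 3.2, is classical in the theory of metric regularity [19]. Folding a box by a triangle wave is folklore. Alternating increments with projections recalls Moreau's catching-up scheme [20]. The path-length argument in Theorem 3.5 follows the pattern of [14, 15]. The new ingredients are the closing map (2), the recursion (3), and the dimension-free estimates for them.

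## Appendix B. Proofs

### B.1 Proofs of Section 2

We write $\Delta$ for the difference of a quantity at two arguments. Firm nonexpansiveness of the projection says that $\langle\Delta P_K,\Delta\nu_K\rangle\ge0$. Expanding squares gives

$$
\begin{aligned}
\|\Delta P_K+a\,\Delta\nu_K\|^2&\le\|\Delta y\|^2-(1-a^2)\|\Delta\nu_K\|^2&&(0\le a\le1),\\
\|\Delta P_K+a\,\Delta\nu_K\|&\le a\,\|\Delta y\|&&(a\ge1).
\end{aligned}\tag{5}
$$

For $a\ge0$, the point $P_K(y)+a\nu_K(y)$ has projection $P_K(y)$. Outside $K$, we have $\nu_{K_t}=(d_K-t)_+\,n_K$, and the convex function $d_K$ is differentiable with gradient $n_K$. For $y\notin K$,

$$
\langle n_K(y),y'-y\rangle\le d_K(y')-d_K(y),\qquad
\|n_K(y')-n_K(y)\|\le\frac{2\|y'-y\|}{d_K(y)}. \tag{6}
$$

The second inequality is for $y'\notin K$ and holds because $\nu_K$ is $1$-Lipschitz.

We first reduce openness to a local property.

**Lemma B.1.** Let $p:\mathbb R^m\to D$ be continuous, where $D$ is a convex body.

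(i) For all $u$, $x$ and $A'>0$, there is a point $v$ with $\|v-u\|\le A'\|p(u)-x\|$ at which $\|p(\cdot)-x\|$ has slope at most $1/A'$.

(ii) If, for every $x\in D$, this slope is at least $1/A$ wherever $p\ne x$, then $p$ is $A$-open.

(iii) If, for each $u$, the condition defining $A$-openness holds for all $x\in D$ sufficiently close to $p(u)$, then $p$ is $A$-open.

*Proof.* For (i), take a minimizer of the coercive function $v\mapsto\|v-u\|+A'\|p(v)-x\|$. Under the hypothesis of (ii), this point satisfies $p(v)=x$ whenever $A'>A$. Let $A'\downarrow A$ and pass to a convergent subsequence. For (iii), lifting nearby points of the segment from $p(u)$ to $x$ verifies the hypothesis of (ii). ∎

The next notion describes a map that can move its output freely, provided the output is also pulled toward $K$.

**Definition B.2.** Let $\Lambda\ge1$. A map $Y:\mathbb R^m\to\mathbb R^d$ is *$(\rho,\Lambda,A)$-steerable toward $K$* if the following hold for every $u$, with $y=Y(u)$:

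- $d_K(y)\le\Lambda\rho$.
- For all sufficiently small $h>0$, $\ B\big(y-h\nu_K(y),\,h\rho\big)\subset Y\big(B(u,Ah\rho)\big)$.

**Lemma B.3 (Closing).** Let $Y$ be $L$-Lipschitz and $(2\delta,\Lambda,A)$-steerable toward $\hat K=K\times\{0\}$. Then $H_{K,\delta}\circ Y$ is $3L$-Lipschitz and $8\Lambda A$-open onto $K_\delta$.

*Proof.* Write $H=H_{K,\delta}$, $\hat y=(y,\tau)$ and $\chi=\max\{1,(d_K(y)+|\tau|)/\delta\}$. Then $H(\hat y)=P_K(y)+\nu_K(y)/\chi\in K_\delta$.

*Lipschitz bound.* For two arguments,

$$\Delta H=\big(\Delta P_K+\chi_2^{-1}\Delta\nu_K\big)+(\chi_1^{-1}-\chi_2^{-1})\,\nu_K(y_1).$$

By (5), the first term has norm at most $\|\Delta y\|$. Since $d_K(y_1)\le\delta\chi_1$, the second has norm at most $\delta|\Delta\chi|\le\sqrt2\,\|\Delta\hat y\|$. So $H$ is $3$-Lipschitz.

*Lifting through $H$.* Let $\hat y=Y(u)$, $x=H(\hat y)$ and $a=|\tau|/\chi$. Then $y=P_K(x)+\chi\nu_K(x)$. Also $a\le\delta-d_K(x)$, with equality if $\chi>1$. Given $x'\in K_\delta$, put

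$$a'=\begin{cases}\delta-d_K(x')&\text{if }\chi>1,\\ \min\{a,\ \delta-d_K(x')\}&\text{if }\chi=1,\end{cases}
\qquad \hat y'=\big(P_K(x')+\chi\nu_K(x'),\ \pm\chi a'\big).$$

The sign is that of $\tau$, and is arbitrary if $\tau=0$. The point $\hat y'$ has the same value of $\chi$, so $H(\hat y')=x'$. Moreover, $|a'-a|\le\|x'-x\|$. The bound $d_{\hat K}(\hat y)\le2\Lambda\delta$ gives $\chi\le2\sqrt2\,\Lambda$. Hence (5) yields

$$\|\hat y'-\hat y\|\le\sqrt2\,\chi\|x'-x\|\le h\delta,\qquad\text{where } h=4\Lambda\|x'-x\|/\delta .$$

*Lifting through $Y$.* We claim that, for $x'$ close to $x$, the ball $B(\hat y-h\nu_{\hat K}(\hat y),2h\delta)$ contains a point of $H^{-1}(x')$.

If $d_{\hat K}(\hat y)\le\delta$, it contains $\hat y'$. Otherwise, put $\hat y''=\hat y'-h\nu_{\hat K}(\hat y')$. This point lies in the ball because $\mathrm{id}-h\nu_{\hat K}$ is $1$-Lipschitz by (5). For small $h$, both $\hat y'$ and $\hat y''$ are at distance greater than $\delta$ from $\hat K$. In that region, (2) is unchanged when $(\nu_K(y),\tau)$ is multiplied by a positive number. Thus $H(\hat y'')=x'$, which proves the claim.

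By steerability, this point is attained within latent distance $2Ah\delta=8\Lambda A\|x'-x\|$ of $u$. Lemma B.1(iii) completes the proof. ∎

**Proof of Lemma 2.2.** Let $W=[-a_0,a_0]^{2d+2}$. Then $W\subset2k_0B$ and $2B\subset UW\subset2k_0B$. The map $\varphi$ is $1$-Lipschitz. It is $1$-open onto $W$, because every real number lies in an interval that the triangle wave maps isometrically onto $[-a_0,a_0]$.

Let $q=\varphi(u)$, $y=Uq$ and $\xi\in2B$. Choose $q'\in W$ with $Uq'=\xi$. For $h\le1$, the point $(1-h)q+hq'\in W$ is within $4k_0h$ of $q$, and $U$ maps it to $y-hy+h\xi$. Thus the $1$-Lipschitz map $U\circ\varphi$ is $(2,k_0,2k_0)$-steerable toward $\{0\}$. Apply Lemma B.3 with $\delta=1$. ∎

We next analyze one scale of (3). Until the end of the proof of Theorem 2.4, write $d,\nu,n$ for $d_{\hat K},\nu_{\hat K},n_{\hat K}$. Dropping the index $k$, we have

$$\alpha=\frac{8t}{s}\le\frac14,\qquad \eta=\frac{t}{10s}.$$

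The map $T=P_{\hat K_t}+\eta\,\nu_{\hat K_t}$ has inverse $Z=P_{\hat K_t}+\eta^{-1}\nu_{\hat K_t}$. The inverse is the identity on $\hat K_t$, and it is $\eta^{-1}$-Lipschitz by (5). Put

$$\Gamma_y(\zeta)=\|\zeta-y\|+\alpha\, e(\zeta),$$

and call a pair $(y,y')$ *admissible* if $\Gamma_y(Z(y'))\le s$. For $y'\in\hat K_t$, this means simply that $\|y'-y\|\le s$.

For $w=sb\in sB$, let $\Phi(y,w)=T(\zeta)$, where $\zeta=y+(s-\alpha e(\zeta))b$.

**Lemma B.4 (One scale).** The following hold for inputs $y$ with $d(y)\le4t$.

(i) The map $\Phi(y,\cdot)$ is a bijection from $sB$ onto the set of $y'$ such that $(y,y')$ is admissible. Every such $y'$ satisfies $d(y')\le2t$.

(ii) For any two arguments,

$$\|\Delta\Phi\|\le\exp(\alpha^2)\big(\|\Delta y\|+\|\Delta w\|\big),\qquad \|\Delta w\|\le3\big(\|\Delta y\|+\|\Delta\zeta\|\big).$$

(iii) Let $(y,y')$ be admissible with $d(y')>t$. Then $(y,y'+v)$ is admissible for all sufficiently small $v$ with $\langle v,n(y')\rangle\le-\|v\|/2$.

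*Proof.* (i) We have $e(y)\le3t<s$. If the solution $\zeta$ satisfied $\alpha e(\zeta)>s$, then $e(\zeta)\le3t+\alpha e(\zeta)-s$, which is impossible. Hence $\|\zeta-y\|\le s-\alpha e(\zeta)$, that is, $\Gamma_y(\zeta)\le s$.

Conversely, $\Gamma_y(\zeta)\le s$ implies $e(\zeta)\le3t+s\le2s$. Therefore

$$\bar s:=s-\alpha e(\zeta)\in[s/2,s],$$

and $w=s(\zeta-y)/\bar s$ is the unique element of $sB$ that produces $\zeta$. Finally, $d(T(\zeta))\le t+\eta e(\zeta)\le2t$.

(ii) For two solutions,

$$\Delta\zeta=\Delta y+\bar s_1\,\Delta b+(\Delta\bar s)\,b_2. \tag{7}$$

Put $a=\|\Delta y\|+\|\Delta w\|$ and $l=\|\Delta\nu_{\hat K_t}(\zeta)\|$. Then $|\Delta\bar s|\le\alpha l$, so $\|\Delta\zeta\|\le a+\alpha l$. By (5) and the inequality $2\alpha al\le2\alpha^2a^2+l^2/2$,

$$\|\Delta\Phi\|^2\le(a+\alpha l)^2-(1-\eta^2)l^2\le(1+2\alpha^2)a^2.$$

This proves the first bound. Equation (7) also gives $\frac s2\|\Delta b\|\le\|\Delta y\|+(1+\alpha)\|\Delta\zeta\|$, which proves the second.

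(iii) Put $\zeta=Z(y')$, $E=e(\zeta)=e(y')/\eta$ and $n_0=n(y')=n(\zeta)$. If $\Gamma_y(\zeta)<s$, the claim follows by continuity. Otherwise $\|\zeta-y\|=\bar s$, and $\Gamma_y$ is differentiable at $\zeta$ with gradient

$$g=(\zeta-y)/\bar s+\alpha n_0,\qquad \|g\|\le2.$$

By (6), $\langle\zeta-y,n_0\rangle\ge d(\zeta)-d(y)\ge E-3t$. Hence

$$\langle g,n_0\rangle\ge\frac Es-\frac{6t}s+\frac{8t}s\ge\frac{E+t}{s}.$$

Near $y'$ we have $Z=\mathrm{id}+(\eta^{-1}-1)\,e\,n$. Therefore

$$Z(y'+v)-\zeta=(\eta^{-1}-1)\langle v,n_0\rangle n_0+q+o(\|v\|),$$

where $q=v+(\eta^{-1}-1)e(y')\big(n(y'+v)-n_0\big)$. By (6), $\|q\|\le2\|v\|(E+t)/t$. Since $\eta^{-1}-1\ge9s/t$ and $\langle v,n_0\rangle\le-\|v\|/2$, we obtain

$$\Gamma_y(Z(y'+v))-s\le\Big(-\frac92+4\Big)\frac{E+t}{t}\,\|v\|+o(\|v\|).$$

The right-hand side is nonpositive for small $v$. ∎

We now combine the scales.

**Proof of Theorem 2.4.** Put $w_k=s_kb_k$ and $Y(u)=y_N$. By Lemma 2.2, each map $u_k\mapsto w_k$ is $3$-Lipschitz and $16k_0^2$-open onto $s_kB$. Since $2t_{k-1}=4t_k$, Lemma B.4(i) shows by induction that $d(y_k)\le2t_k$. It also shows that the sequences produced by (3) are exactly those that start at $y_0$ and whose consecutive pairs are admissible at the corresponding scales.

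*Lipschitz bound.* By Lemma B.4(ii) and $N\alpha^2=1/16$,

$$\|\Delta y_N\|\le \exp(1/16)\sum_k\|\Delta w_k\|\le6\sqrt N\,\|\Delta u\|.$$

*Steerability.* Put $\rho=t_N/2=2\delta$, so that $d(y_N)\le4\rho$. Fix $u$, and let

$$v=-h\nu(y_N)+h\xi,\qquad\|\xi\|\le\rho,\qquad \omega=5h\rho .$$

Then $\|v\|\le\omega$. For all small $h$, uniformly in $\xi$, we construct an admissible sequence $(y_k')$ with $y_N'=y_N+v$. Points that are not explicitly moved stay fixed.

*Case 1: $d(y_N)>t_N$.* Since $\|\xi\|<d(y_N)/2$, the angle between $v$ and $-n(y_N)$ is at most $30^\circ$. By Lemma B.4(iii), it suffices to move $y_N$. Set $j=N$.

*Case 2: $d(y_N)\le t_N$.* By convexity,

$$y_N'=(1-h)y_N+h\big(P_{\hat K}(y_N)+\xi\big)\in\hat K_{t_N}.$$

Let $j$ be the largest index in $\{0,\dots,N-1\}$ such that

$$d(y_j)>t_j\qquad\text{or}\qquad\|y_{j+1}-y_j\|<s_{j+1}.$$

Such an index exists. Indeed, if the first alternative never holds, then $y_1\in\hat K_{t_1}$, and so $\|y_1-y_0\|\le\operatorname{diam}K+t_1\le2t_1<s_1$.

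For $k>j$ we have $y_k\in\hat K_{t_k}$. For $j<k<N$, admissibility and the maximality of $j$ give $\|y_{k+1}-y_k\|=s_{k+1}$. For these $k$, let $g_k$ be the unit vector pointing from $y_k$ to $y_{k+1}$, and set

$$y_k'=y_k+\omega g_k.$$

Since $d(y_{k+1})\le2t_{k+1}=t_k$, convexity gives $y'_k\in\hat K_{t_k}$ for small $h$. Moreover,

$$\|y'_{k+1}-y'_k\|\le\omega+(s_{k+1}-\omega)=s_{k+1},$$

so all these pairs are admissible.

It remains to treat the index $j$. If $\|y_{j+1}-y_j\|<s_{j+1}$, then $(y_j,y'_{j+1})$ is admissible for small $h$, and $y_j$ stays fixed.

Otherwise $\|y_{j+1}-y_j\|=s_{j+1}$ and $d(y_j)>t_j$, so $j\ge1$. Define $g_j$ as before. Since $d(y_{j+1})\le t_j$, inequality (6) gives $\langle g_j,n(y_j)\rangle\le0$. Set

$$y_j'=y_j+v_j,\qquad v_j=2\omega\big(g_j-n(y_j)\big).$$

Then $\|v_j\|\le4\omega$ and $\langle v_j,n(y_j)\rangle\le-2\omega$, so $(y_{j-1},y_j')$ is admissible by Lemma B.4(iii). Also $\langle v_j,g_j\rangle\ge2\omega$, and hence

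$$\|y'_{j+1}-y'_j\|\le\omega+s_{j+1}-2\omega+O(\omega^2)<s_{j+1}$$

for small $h$. This completes the construction.

*Cost.* We apply the second bound of Lemma B.4(ii) in both cases.

- For $k<j$, $w_k$ does not change.
- For $k=j\ge1$, the point $y_{j-1}$ is fixed and $\|\Delta\zeta_j\|\le4\omega/\eta$. Thus $\|\Delta w_j\|\le12\omega/\eta=3840\sqrt N\,\omega$.
- For $k>j$, both $y_k$ and $y_k'$ lie in $\hat K_{t_k}$, so $\Delta\zeta_k=\Delta y_k$. Thus $\|\Delta w_k\|\le3(4\omega+\omega)=15\omega$.

Altogether,

$$\|\Delta w\|\le3855\sqrt N\,\omega\le2\cdot10^4\sqrt N\,h\rho.$$

Lifting each $w_k$ to $u_k$ shows that $Y$ is $(2\delta,4,A)$-steerable toward $\hat K$ with $A=32\cdot10^4k_0^2\sqrt N$. By Lemma B.3, $p$ is $18\sqrt N$-Lipschitz and $32A$-open onto $K_\delta$. The product of these constants is at most $2\cdot10^8k_0^2N$. ∎

**Proof of Corollary 2.5.** Take $K=(1-\varepsilon)\mathcal C$, $\delta=\varepsilon r/2$ and $D=K_\delta$. Then

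$$D+\delta B\subset(1-\varepsilon)\mathcal C+\varepsilon\mathcal C=\mathcal C,$$

so $D\subset\operatorname{Int}(\mathcal C)$. Since $Q\ge4$, we have $N\le\lceil\log_2(2+2Q)\rceil=O(\log Q)$. ∎

**Proof of Proposition 2.6.** The gauge is $1/r$-Lipschitz, and on the unit sphere it takes values in $[1/R,1/r]$. If a function $a$ on the sphere is bounded by $a_1$ and is $a_2$-Lipschitz, then $b\mapsto a(b/\|b\|)\,b$ is $(a_1+2a_2)$-Lipschitz. Apply this to $a=1/\gamma$ and to $a=\gamma$. It follows that the bijection $\psi:B\to\mathcal C$ is $3R^2/r$-Lipschitz and has a $3/r$-Lipschitz inverse. Now use Lemma 2.2. ∎

**Proof of Proposition 2.7.** Rademacher's theorem gives differentiability almost everywhere. Let $p$ be differentiable at $u$. We apply Theorem 3.1, proved independently below, to $\ell=\langle a,\cdot\rangle$.

Suppose that $p(u)\in\partial D$, and let $a$ be an outer normal there. Then $f$ is maximal at $u$, so $\nabla f(u)=0$. But $|\partial\ell|(p(u))>0$ because $D$ has interior points, a contradiction. Hence $p(u)$ is interior, and $\|a\|/\kappa\le\|J_p(u)^\top a\|\le\|a\|$ for all $a$. ∎

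### B.2 Proofs of Section 3

**Proof of Theorem 3.1.** Put $x=p(u)$. Every sequence $x_j\to x$ in $D$ lifts to a sequence $u_j$ with $p(u_j)=x_j$ and $\|u_j-u\|\le\kappa\|x_j-x\|$. This gives the lower bound, and it shows that local minimizers of $f$ map to local minimizers of $\ell$. The upper bound and the converse implication follow from $\|p(v)-x\|\le\|v-u\|$. ∎

**Proof of Theorem 3.2.** Let $x^\star$ minimize $\ell$ on $D$, and let $x\neq x^\star$. Put $E=\ell(x)-\ell(x^\star)$ and $l=\|x-x^\star\|$. Strong convexity gives

$$\ell(x)-\ell\big(x+h(x^\star-x)\big)\ge hE+\tfrac12\mu h(1-h)l^2\qquad(0<h<1).$$

Letting $h\downarrow0$, we obtain

$$|\partial\ell|(x)\ge E/l+\mu l/2\ge\sqrt{2\mu E}.$$

If $p$ is $\kappa$-conditioned, Theorem 3.1 now gives (4).

Conversely, apply (4) to $\ell=\frac12\|\cdot-x\|^2$ with $x\in D$. Where $p(u)\ne x$, the slope of $f$ is $\|p(u)-x\|$ times the slope of $\|p(\cdot)-x\|$. The latter is therefore at least $1/\kappa$, and Lemma B.1(ii) applies. ∎

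**Proof of Theorem 3.3.** A Lipschitz image of $B(0,M)$ has interior points, so $m\ge n$. If $p$ is injective, invariance of domain shows that $m=n$ and that the image is open. We may thus assume that $\Omega=p(\mathbb R^m)$ is open. The Lipschitz bound also gives $2M\ge(1-\varepsilon)\operatorname{diam}\mathcal C$, so $M\ge\operatorname{diam}\mathcal C/4$.

Suppose that $\kappa<\kappa'<Q/4$. Then $\kappa'\varepsilon r<M$. Choose $x_\partial\in\partial\mathcal C$ with $\|x_\partial\|=r$, and choose $u\in B(0,M)$ with $p(u)=(1-\varepsilon)x_\partial$. Since $\Omega$ is open and $x_\partial\notin\Omega$, the segment from $p(u)$ to $x_\partial$ has a first point $\bar x\notin\Omega$. Take earlier points $x_j\to\bar x$ on this segment.

Lemma B.1(i) gives points $v_j$ with $\|v_j-u\|\le\kappa'\varepsilon r<M$ at which $\|p(\cdot)-x_j\|$ has slope at most $1/\kappa'$. These points lie in $B(0,2M)$. There, as in the preceding proof, the slope is at least $1/\kappa$ unless $p(v_j)=x_j$. Hence $p(v_j)=x_j$. A subsequential limit of $(v_j)$ is then a preimage of $\bar x$, a contradiction. ∎

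**Proof of Theorem 3.5.** *PL inequality.* The product of the layers $p_i$ is $\kappa$-conditioned onto $\prod_iD_i$, and the sum of the losses is $\mu$-strongly convex there. So their composition $f$ satisfies (4).

Fix $\theta\in B(\theta_0,\varrho)$. Apply the inverse function theorem to $G$ on $\theta+\operatorname{range}J_G(\theta)^\top$. It gives a local right inverse of $G$ whose derivative at $G(\theta)$ has norm at most $1/\sigma$. Hence $|\partial F|(\theta)\ge\sigma|\partial f|(G(\theta))$, which proves the first claim.

*Convergence.* Put $E_j=F(\theta_j)-F^\star$ and $l_j=\|\theta_{j+1}-\theta_j\|$. The definition of an implicit step gives

$$l_j^2\le2h(E_j-E_{j+1}),\qquad|\partial F|(\theta_{j+1})\le l_j/h. \tag{8}$$

If some $E_j$ vanishes, the sequence is constant from then on, so assume that $E_j>0$. We show by induction that

$$\|\theta_j-\theta_0\|\le4\big(\sqrt{E_0}-\sqrt{E_j}\big)/\sqrt\lambda. \tag{9}$$

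Suppose that (9) holds at $j$. Since $l_j\le\sqrt{2hE_j}\le4\sqrt{E_j/\lambda}$, the point $\theta_{j+1}$ lies in $B(\theta_0,\varrho)$. The PL inequality at this point and (8) give $E_j-E_{j+1}\ge\lambda hE_{j+1}$, which is the asserted contraction.

As $\lambda h\le1$, the contraction implies $E_j-E_{j+1}\ge\lambda hE_j/2$. Therefore

$$l_j\le\sqrt{2h(E_j-E_{j+1})}\le\frac{2(E_j-E_{j+1})}{\sqrt{\lambda E_j}}\le\frac{4\big(\sqrt{E_j}-\sqrt{E_{j+1}}\big)}{\sqrt\lambda},$$

and (9) holds at $j+1$. ∎

### B.3 Proofs of Section 4

**Proof of Theorem 4.1.** Use the notation of the proof of Lemma 2.2. Since $2B\subset UW$, each point of $B$ is the image of an interior point of $W$. Near each such point, $U$ has an affine right inverse with values in $W$. As $U$ is linear and $W$ is convex, a partition of unity combines these into a continuous right inverse $q:B\to W$. The map $\varphi$ is the identity on $W$, so $b\mapsto q(b,0)$ is a continuous right inverse of the ball layer.

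For $x\in K$, choose $b_1=((x,0)-y_0)/s_1$ and $b_k=0$ for $k>1$. Then (3) gives $\zeta_k=y_k=(x,0)$ for all $k\ge1$, and the output is $x$. Lifting the $b_k$ and rescaling yields a continuous map $\iota:K\to\mathbb R^m$ with $p\circ\iota=\mathrm{id}$. Since $p$ is $1$-Lipschitz,

$$\sup_{z\in\mathcal Z}\|p(g(z))-\pi(z)\|\le\sup_{z\in\mathcal Z}\|g(z)-\iota(\pi(z))\|.$$

By the density of $\mathcal G$, the right-hand side can be made arbitrarily small. ∎
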